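\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Cor}[Theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\mathbf f}
\newcommand{\Sh}{\mathsf S}

\title{Uncontrollable Modes of the Linearized Boussinesq Equation with Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We consider the control system
\[
\begin{cases}
\rho(x)y_{tt}=-(\sigma(x)y_{xx})_{xx}+(q(x)y_x)_x-p(x)y,& t>0,\ x\in(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \sigma(l)y_{xx}(t,l)=u(t),& t>0,
\end{cases}
\]
with positive $\rho,\sigma\in H^3$ and real $q,p\in H^1$. Ben Amara and Bouzidi proved its exact controllability when $q\ge0$ and $p=0$. We remove these two conditions and study the supremum $D$, over all densities $\rho$, of the number of uncontrollable modes. If the energy of the hinged--clamped beam is nonnegative and no static mode is uncontrollable, then $D$ is the number of interior nodes of the static deflection. In all cases $D$ is at least the Morse index of that energy, with equality if the Cauchy function is positive. There is also a smooth beam with a single unstable mode for which $D=\infty$. We deduce a necessary and sufficient condition for controllability with every density. For $\sigma=1$ and $p=0$, the hypothesis $q\ge0$ can be relaxed to $q\ge-\pi^2/l^2$, and this constant is optimal.

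\section{Introduction}

Fix $l>0$ and $T>0$. The ``good'' Boussinesq equation
\begin{equation}\label{gb}
y_{tt}+y_{xxxx}-y_{xx}+(y^2)_{xx}=0,\qquad (t,x)\in(0,T)\times(0,l),
\end{equation}
is the well-posed counterpart of Boussinesq's model of long water waves; see \cite{BS}. Its linear part describes an elastic beam under tension.

Lions \cite{Li} controlled the linear part with two boundary controls. Cr\'epeau \cite{C} showed that one bending moment suffices, in any time, and obtained local controllability of \eqref{gb}. Ben Amara and Bouzidi \cite{BB} extended her results to a variable density $\rho$, rigidity $\sigma$ and tension $q\ge0$. The sign of $q$ enters through the theory of Leighton and Nehari \cite{LN}, which guarantees that the control acts on every eigenfunction. Some restriction is needed. Working on the biharmonic Schr\"odinger equation, Ammari and Bouzidi \cite{AB} showed that for $\rho=\sigma=1$ and a constant compression $q=-P$, an eigenfunction escapes the control exactly when $Pl^2=\pi^2(j^2+k^2)$ with integers $1\le j<k$.

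We ask for which beams the conclusion of \cite{BB} holds with every density, and how many modes can be lost when it does not. We also allow an elastic foundation $p$, and put
\[
Ly=(\sigma y'')''-(qy')'+py .
\]
The nonlinear control problem is
\begin{equation}\label{nl}
\begin{cases}
\rho y_{tt}+Ly=-(y^2)_{xx},&(t,x)\in(0,T)\times(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad\sigma(l)y_{xx}(t,l)=u(t),&t\in(0,T),\\
y(0,\cdot)=y^0,\quad y_t(0,\cdot)=y^1,
\end{cases}
\end{equation}
and the linear problem is
\begin{equation}\label{lin}
\rho y_{tt}+Ly=0
\end{equation}
with the same boundary and initial conditions. Throughout, the coefficients are real and
\[
\sigma\in H^3(0,l),\qquad \min\sigma>0,\qquad q,p\in H^1(0,l).
\]
A \emph{density} is a function $\rho\in H^3(0,l)$ with $\min\rho>0$.

We call $\la\in\R$ a \emph{hidden eigenvalue} if the problem
\begin{equation}\label{hid}
L\phi=\la\rho\phi,\qquad \phi(0)=\phi''(0)=0,\qquad \phi(l)=\phi'(l)=\phi''(l)=0
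\end{equation}
has a nontrivial solution. Whether $0$ is hidden does not depend on $\rho$. Let $d(\rho)$ be the number of hidden eigenvalues. The reachable space of \eqref{lin} has codimension $2d(\rho)$ in $H^1_0\times H^{-1}$ at every time $T$ (Theorem \ref{reach}). Our subject is
\[
D=D(\sigma,q,p)=\sup_\rho d(\rho).
\]

We describe $D$ by static quantities. The \emph{Cauchy function} $K(a,\cdot)$ is the solution of $Ly=0$ with $y(a)=y'(a)=y''(a)=0$ and $(\sigma y'')'(a)=1$. Let $Z$ be the number of zeros of $K(0,\cdot)$ in $(0,l)$. Let $m$ be the Morse index of the hinged--clamped energy
\[
E(y)=\int_0^l\big(\sigma|y''|^2+q|y'|^2+p|y|^2\big)dx
\quad\text{on}\quad V=\{y\in H^2\cap H^1_0:\ y'(l)=0\}.
\]
A \emph{static deflection} is a nontrivial solution of $Lw=0$ with $w(0)=w''(0)=w(l)=0$. We prove the following.
\begin{itemize}
\item If $m=0$ and $0$ is not hidden, then $D=Z$, and this is the number of interior nodes of the static deflection (Theorem \ref{A}).
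\item One always has $D\ge m$. If $K(a,b)>0$ for all $a<b$, then $D=m$ (Theorem \ref{B}).
\item If the zero set of $K$ in $\{0<a<b<l\}$ contains a regular arc of negative slope, then $D=\infty$. This occurs with $\sigma=1$, $p=0$, a smooth $q$ and $m=1$ (Theorem \ref{C}).
\end{itemize}
The first two results determine all the beams that are controllable with every density (Corollary \ref{crit}). For $\sigma=1$ and $p=0$ they also give optimal constants (Corollary \ref{const}). Controllability holds for all $\rho$ and all $q\ge-P$ if and only if $Pl^2\le\pi^2$. It holds for all $\rho$ and $q\equiv-P$ if and only if $Pl^2\le20.19\ldots$. By comparison, the first failure in \cite{AB} is at $Pl^2=5\pi^2$. The three cases above are not exhaustive, and we do not compute $D$ in the remaining ones.

On the positive side, the closest earlier results belong to the theory of oscillation kernels \cite{GK}. For classes of positive fourth-order operators, Kulaev \cite{Ku} and Vladimirov \cite{V} showed that the oscillation property is equivalent to positivity of the Green function. The sufficiency part of our criterion is in the spirit of these works and of \cite{LN}. To our knowledge, the necessity part and the count of lost modes are new. The upper bound $D\le Z$ comes from counting the roots of a polynomial attached to a beam with point masses, a model that is classical in \cite{GK}. The lower bounds come from three constructions with concentrated masses, which a degree argument turns into smooth densities.

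Section 2 sets up the functional framework. Section 3 proves the three results on $D$. Section 4 applies them to the linear problem, and Section 5 to the nonlinear one.

\section{Operator Framework and Well-posedness}

Fix a density $\rho$. The operator $\mathcal A=\rho^{-1}L$ with domain $\{y\in H^4:\ y,y''\in H^1_0\}$ is self-adjoint in $L^2(\rho\,dx)$, bounded below, and has compact resolvent. Let $(\Phi_n)$ be a real orthonormal eigenbasis, with eigenvalues $\la_1\le\la_2\le\cdots$.

By uniqueness for the Cauchy problem at $l$, the functional $\phi\mapsto\phi'(l)$ has a kernel of dimension at most one on each eigenspace. We choose the basis so that it contains a solution of \eqref{hid} for each hidden eigenvalue, and call the corresponding indices hidden. The other indices have pairwise distinct eigenvalues and satisfy $\Phi_n'(l)\ne0$.

The form domain of $\mathcal A$ is $H^2\cap H_0^1$. By interpolation and duality, the squared norm of $(y,z)$ in $\mathcal X=H^1_0\times H^{-1}$ is equivalent to
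\[
\sum_n\big(\omega_n|y_n|^2+\omega_n^{-1}|z_n|^2\big),\qquad
\omega_n=(1+|\la_n|)^{1/2},\quad y_n=\langle\rho y,\Phi_n\rangle,\quad z_n=\langle\rho z,\Phi_n\rangle.
\]
We write $\Sh y=(\sigma y'')'-qy'$. The next lemma records that the high-frequency analysis of \cite[Section 3]{BB} needs no sign condition.

\begin{Lem}\label{asy}
{\rm(i)} As $n\to\infty$, $|\Phi_n'(l)|\asymp\la_n^{1/4}$ and $\sqrt{\la_{n+1}}-\sqrt{\la_n}\to\infty$. In particular $d(\rho)<\infty$.

{\rm(ii)} For large $\la>0$, a nontrivial solution of $L\phi=\la\rho\phi$ with a triple zero at $l$ satisfies $\phi(0)\ne0$.
\end{Lem}

\begin{proof}
Put $\la=k^4$, $X(x)=\int_0^x(\rho/\sigma)^{1/4}$ and $\zeta=\rho^{-3/8}\sigma^{-1/8}$. The vector $(\phi,\phi'/k,\sigma\phi''/k^2,\Sh\phi/k^3)$ solves a first-order system with matrix $kM(x)+O(1/k)$, where $M\in C^2$ has the simple eigenvalues $\pm X'$, $\pm iX'$. The classical Birkhoff asymptotics (\cite[Chapter 5]{F}, also used in \cite{BB}) therefore apply. Every real solution has the form
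\[
\phi=\zeta\big(c_1\cos kX+c_2\sin kX+c_3e^{-kX}+c_4e^{kX-kX(l)}+O(|c|/k)\big),
\]
uniformly in $x$. For $j=1,2$, the function $(kX')^{-j}\phi^{(j)}$ is given by the same formula, with the four functions differentiated $j$ times in $kX$.

For an eigenfunction, the conditions at $0$ give $c_1,c_3=O(|c|/k)$. Those at $l$ then give $c_4=O(|c|/k)$ and $\sin kX(l)=O(1/k)$. This yields the estimate of $\Phi_n'(l)$. Two orthogonal eigenfunctions cannot have $kX(l)$ near the same multiple of $\pi$, which yields the gap.

A triple zero at $l$ gives $c_1,c_2,c_4=O(|c|/k)$, so $\phi(0)=\zeta(0)c_3(1+O(1/k))\ne0$.
\end{proof}

We use Ingham's theorem \cite{I} in this form: if real numbers $\nu_n$ are separated by more than $2\pi/T$, uniformly, then $(e^{i\nu_nt})$ is a Riesz sequence in $L^2(0,T)$.

The solution by transposition of $\rho y_{tt}+Ly=g$, with the boundary and initial conditions of \eqref{nl}, is determined by
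\begin{equation}\label{modes}
\ddot y_n+\la_ny_n=\Phi_n'(l)\,u(t)+\langle g(t),\Phi_n\rangle .
\end{equation}

\begin{Prop}\label{wp}
If $(y^0,y^1)\in\mathcal X$, $u\in L^2(0,T)$ and $g\in L^1(0,T;H^{-1})$, then $(y,y_t)\in C([0,T];\mathcal X)$, with norm at most $C\big(\|(y^0,y^1)\|_{\mathcal X}+\|u\|_{L^2}+\|g\|_{L^1H^{-1}}\big)$.
\end{Prop}

\begin{proof}
Duhamel's formula handles the initial data and $g$. For the control, use Lemma \ref{asy}(i) and apply the Bessel inequality for $(e^{\pm i\sqrt{\la_n}t})$, $n$ large, to $u1_{(0,t)}$. This function depends continuously on $t$ in $L^2(0,T)$.
\end{proof}

\section{Spectral Analysis}

We begin with beams that do not buckle when the controlled end is clamped.

\begin{Theo}\label{A}
Assume that $m=0$ and that $0$ is not hidden. Then the static deflection is unique up to a factor and has exactly $Z$ zeros in $(0,l)$. Moreover $D=Z$, and this value is attained by a $C^\infty$ density.
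\end{Theo}

The proof rests on two lemmas, which hold for every $m$ and will be used again.

A \emph{mass distribution} is a nonnegative measure $\mu$ on $[0,l]$ that is the sum of a bounded function and finitely many atoms in $(0,l)$. For $\la\in\mathbb C$, the solutions of $Ly=\la y\mu$ are of class $C^2$, and $\Sh y$ jumps by $\la\mu(\{s\})y(s)$ at an atom $s$. They are determined by their Cauchy data $(y,y',\sigma y'',\Sh y)$. We use Lagrange's identity
\begin{equation}\label{lag}
[y,z]'=zLy-yLz,\qquad [y,z]:=z\Sh y-y\Sh z-\sigma(y''z'-y'z'').
\end{equation}

Let $K_{\la\mu}(a,\cdot)$ be the solution with data $(0,0,0,1)$ at $a$. Its bracket with a solution $z$ is $z(a)$. Hence $K_{\la\mu}$ is antisymmetric, solves the equation in each variable, and is a finite sum of products of solutions. If $\mu$ has no atoms, then
\begin{equation}\label{diag}
K_{\la\mu}(a,b)\sim\frac{(b-a)^3}{6\sigma(a)}\qquad(b-a\to0),
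\end{equation}
uniformly in $a$ and for bounded $\la$.

Let $f_1,f_2$ be the solutions with data $(0,1,0,0)$ and $(0,0,0,1)$ at $0$. They span the solutions that are hinged at $0$. Put
\[
\f=(f_1,f_2),\qquad F(\la,\mu)=(F_1,F_2)=\f(l),\qquad \phi=K_{\la\mu}(\cdot,l).
\]
For $\la\mu=0$ we write $\f^0$ instead of $\f$. Thus $f_2^0=K(0,\cdot)$.

\begin{Lem}\label{char}
{\rm(i)} $F=(\sigma(0)\phi''(0),\phi(0))$. So the hidden eigenvalues for a density $\rho$ are the real zeros of $F(\cdot,\rho)$.

{\rm(ii)} With $\f$ computed for $\la\mu$,
\begin{equation}\label{series}
F(\la,\mu+\nu)=\f(l)+\sum_{n\ge1}\la^n\!\int_{s_1<\dots<s_n}\!\f(s_1)K_{\la\mu}(s_1,s_2)\cdots K_{\la\mu}(s_n,l)\,d\nu(s_1)\cdots d\nu(s_n).
\end{equation}
The derivative of $F$ with respect to the measure $\la\mu$, in a direction $\nu$, is $\int\phi\,\f\,d\nu$.

{\rm(iii)} $F$ is entire in $\la$. If $\mu_j\to\mu$ weakly, then $F(\cdot,\mu_j)\to F(\cdot,\mu)$ locally uniformly.
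\end{Lem}

\begin{proof}
For (i), evaluate the constant $[f_i,\phi]$ at $0$ and at $l$. For (ii), iterate the variation of constants formula. For (iii), expand about the zero measure. Each integrand in \eqref{series}, extended by zero, is continuous on $[0,l]^n$, and the $n$th term is bounded by $C(C|\la|\,\|\nu\|)^n/n!$.
\end{proof}

\begin{Lem}\label{smooth}
Let $\la_1^*,\dots,\la_N^*$ be distinct real numbers and $\tau^*\in\R^N$. For each small $h>0$, let $\mu^h_\tau$ be nonzero mass distributions, weakly continuous in $\tau$, and let $A_h(\la)$ be invertible real $2\times2$ matrices, continuous in $\la$. Suppose that
\[
A_h(\la)F(\la,\mu_\tau^h)\longrightarrow\big(G(\la,\tau),H(\la,\tau)\big)\qquad(h\to0)
\]
uniformly near the points $(\la_j^*,\tau^*)$, with $G,H$ of class $C^1$. Suppose also that, at these points,
\begin{enumerate}
\item[\rm(a)] $G=H=0$, $\partial_\la H\ne0$, and the matrix $\big(\partial_{\tau_i}G(\la_j^*,\tau^*)\big)_{i,j}$ is invertible;
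\item[\rm(b)] either $\partial_\la G=0$ for all $j$, or $\partial_\tau H=0$ for all $j$.
\end{enumerate}
Then some $C^\infty$ density has $N$ distinct hidden eigenvalues, as close as we wish to the $\la^*_j$.
\end{Lem}

\begin{proof}
The map $(\la_1,\dots,\la_N,\tau)\mapsto\big(G(\la_j,\tau),H(\la_j,\tau)\big)_{j\le N}$ has a zero at $(\la^*,\tau^*)$. Its Jacobian there is block triangular and invertible. So it has nonzero Brouwer degree on a small ball, on which the $\la_j$ stay distinct. For a fixed small $h$, the same holds for $\big(A_h(\la_j)F(\la_j,\mu^h_\tau)\big)_{j\le N}$.

Let $\rho_{\tau,\eps}$ be the solution at time $\eps$ of the Neumann heat equation on $[0,l]$ with initial measure $\mu_\tau^h$. It is smooth and positive for $\eps>0$, and weakly continuous in $(\tau,\eps)$ up to $\eps=0$. By Lemma \ref{char}(iii) and compactness, replacing $\mu^h_\tau$ by $\rho_{\tau,\eps}$ with small $\eps$ is a uniformly small change of the map. The new map therefore has a zero, and Lemma \ref{char}(i) concludes.
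\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
For $\la\le0$ the form $E(y)-\la\int y^2d\mu$ is nonnegative on $V$. A function at which it vanishes is a minimizer, so
\begin{equation}\label{null}
y\in V,\quad \la\le0,\quad E(y)=\la\int y^2d\mu\quad\Longrightarrow\quad Ly=\la y\mu\ \text{ in }(0,l).
\end{equation}
In particular, such a $y$ is zero if it vanishes near $l$.

\smallskip\noindent\emph{Step 1: a rotation angle.} Let $\mu$ be purely atomic and $\la\le0$. Suppose a combination of $f_1,f_2$ has a double zero at $x\in(0,l)$. Cut off at $x$, it satisfies the hypothesis of \eqref{null}, so it is trivial. Thus $f_1f_2'-f_1'f_2\ne0$ on $(0,l)$. This Wronskian is positive, since $f_1\sim x$ and $f_2\sim x^3/(6\sigma(0))$ at $0$.

Also $\f(l)\ne0$. Otherwise $\phi\in V$ and $0\le E(\phi)=\la\int\phi^2d\mu\le0$. Then $\la\phi\mu=0$, and $0$ would be hidden.

Hence $f_1+if_2$ has a continuous argument $\theta(x,\la)$ on $(0,l]\times(-\infty,0]$, strictly increasing in $x$, with $\theta(0+,\la)=0$. Put $\Theta(\la)=\theta(l,\la)$. The zeros of $f_2$ are the points where $\theta\in\pi\mathbb Z$, so
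\begin{equation}\label{theta}
Z\pi<\Theta(0)\le(Z+1)\pi .
\end{equation}
The static deflection is $w=\alpha\cdot\f^0$, where $\alpha$ is a unit vector orthogonal to $\f^0(l)$. It vanishes where $\theta(x,0)\in\Theta(0)+\pi\mathbb Z$. It therefore has exactly $Z$ zeros $x_1<\dots<x_Z$ in $(0,l)$, and they are simple.

\smallskip\noindent\emph{Step 2: the upper bound.} Given a density $\rho$, put
\[
s_i=\frac{il}{n+1}\quad(0\le i\le n+1),\qquad \mu_n=\frac l{n+1}\sum_{i=1}^n\rho(s_i)\delta_{s_i}.
\]
For large $n$, all $K(s_i,s_{i+1})$ are positive by \eqref{diag}. The recursion
\[
f_2(s_i)=K(0,s_i)+\la\sum_{1\le j<i}\mu_n(\{s_j\})K(s_j,s_i)f_2(s_j)
\]
shows that $f_2(s_i)$, for $1\le i\le n+1$, is a polynomial in $\la$ of degree $i-1$ with positive leading coefficient. For very negative $\la$ these values alternate in sign. Then $f_2$ has at least $n$ zeros in $(0,l)$, and $\Theta(\la)>n\pi$.

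By \eqref{theta}, $\Theta$ takes each of the values $(Z+1)\pi,\dots,n\pi$ on $(-\infty,0]$. So the polynomial $F_2(\cdot,\mu_n)$, of degree $n$, has at least $n-Z$ roots in $(-\infty,0]$. It has at most $Z$ other complex roots.

Now $F_2(\cdot,\mu_n)\to F_2(\cdot,\rho)$ locally uniformly. The limit is not identically zero, by Lemmas \ref{asy}(ii) and \ref{char}(i). By Hurwitz's theorem it has at most $Z$ positive zeros. Every hidden eigenvalue is positive, because $\la\int\rho\phi^2=E(\phi)\ge0$ and $0$ is not hidden. Hence $d(\rho)\le Z$.

\smallskip\noindent\emph{Step 3: masses at the nodes.} Let $Z\ge1$. We first claim that $K(a,b)\ne0$ whenever $0<a<b\le l$ are zeros of $w$. Suppose that $z=K(a,\cdot)$ vanishes at $b$. Since $[z,w]=w(a)=0$, we get $z''w'=z'w''$ at $b$. Moreover $(w',w'')(b)\ne(0,0)$: interior zeros are simple, and $0$ is not hidden. So $z-cw$ has a triple zero at $b$ for some $c$. Let $y$ equal $-cw$ on $[0,a]$, $z-cw$ on $[a,b]$ and $0$ on $[b,l]$. Then $y\in V\cap C^2$ and $y(a)=y(b)=0$, so integration by parts gives $E(y)=0$. But $\Sh y$ jumps by $1$ at $a$, which contradicts \eqref{null}.

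Now take $\mu_\tau=\sum_{i=1}^Z\delta_{\tau_i}$ and $\tau^*=(x_1,\dots,x_Z)$. Put $G=\alpha\cdot F(\la,\mu_\tau)$ and $H=\alpha^\perp\cdot F(\la,\mu_\tau)$. Integrating $[w,\phi]'$ over $(0,l)$ gives
\[
G(\la,\tau)=\la\sum_iw(\tau_i)\phi(\tau_i).
\]
Consequently
\begin{equation}\label{dG}
G(\cdot,\tau^*)\equiv0,\qquad \partial_{\tau_i}G(\la,\tau^*)=\la w'(x_i)\phi(x_i).
\end{equation}
By \eqref{series}, $H(\cdot,\tau^*)$ is a polynomial of degree $Z$. Indeed its coefficient of $\la^Z$ is
\[
\big(\alpha^\perp\cdot\f^0(x_1)\big)K(x_1,x_2)\cdots K(x_Z,l)\ne0.
\]

At any complex root $\la$ we have $F=0$. Then $\la\ne0$, $\phi$ is a combination of $f_1,f_2$, and $E(\phi)=\la\sum_i|\phi(x_i)|^2$. Since $\phi(x_Z)=K(x_Z,l)\ne0$, the root is real. It is simple, because a combination of the components of $\partial_\la F=\sum_i\phi(x_i)\f(x_i)$ equals $\sum_i\phi(x_i)^2>0$.

We thus have $Z$ distinct real roots $\la_j^*$. By \eqref{lag}, the corresponding nonzero vectors $(\phi(x_i))_i\in\R^Z$ are mutually orthogonal. So the matrix given by \eqref{dG} is invertible. Lemma \ref{smooth}, with no dependence on $h$, yields a smooth density with $d(\rho)\ge Z$.
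\end{proof}

The next theorem shows that each buckling mode can be hidden.

\begin{Theo}\label{B}
There is a $C^\infty$ density with $m$ negative hidden eigenvalues, so $D\ge m$. If $K(a,b)>0$ for all $0\le a<b\le l$, then $D=m$.
\end{Theo}

The construction starts from the hinged--clamped problem
\begin{equation}\label{hc}
Ly=\la\rho y,\qquad y(0)=y''(0)=y(l)=y'(l)=0 .
\end{equation}
Its eigenvalues are the zeros of $\Delta(\la)=\det(\f(l),\f'(l))$. By the min-max principle, exactly $m$ of them, counted with multiplicity, are negative.

\begin{Lem}\label{base}
For some smooth density $\rho_0$, the function $\Delta$ has $m$ distinct negative zeros, each of them is simple, and $\f(l)\ne0$ at each of them.
\end{Lem}

\begin{proof}
Let $\la<0$ be hidden for $\rho=1$, and let $\chi\in C^\infty[0,l]$. By Lemma \ref{char}(ii), the differential of $(\la',\eps)\mapsto F(\la',1+\eps\chi)$ at $(\la,0)$ has the columns $\int\phi\f\,dx$ and $\la\int\chi\phi\f\,dx$. The first is nonzero, since $\phi$ is a combination of $f_1,f_2$. The second ranges over $\R^2$ as $\chi$ varies, since $\phi f_1$ and $\phi f_2$ are linearly independent.

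Avoiding finitely many proper subspaces, choose $\chi$ so that the differential is invertible for every such $\la$. Then each $(\la,0)$ is an isolated zero. The eigenvalues of \eqref{hc} are continuous in $\eps$. So for $\rho_0=1+\eps\chi$ with small $\eps\ne0$, we have $\f(l)\ne0$ at every negative eigenvalue. The eigenspaces are then one-dimensional, and there are $m$ distinct negative eigenvalues.

At one of them, let $y=\alpha\cdot\f$ be the eigenfunction, with $|\alpha|=1$, and let $z=\alpha^\perp\cdot\f$. Then $z(l)\neq0$. Writing a dot for $\partial_\la$, we have $\pm\dot\Delta=(\dot yz'-\dot y'z)(l)$. If this vanished, some $v=\dot y-cz$ would satisfy the boundary conditions of \eqref{hc} and $Lv-\la\rho_0v=\rho_0y$. Pairing with $y$ would give $\int\rho_0y^2=0$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
If $K(a,b)>0$ for $a<b$, the expansion \eqref{series} about the zero measure gives $F_2(\la,\rho)>0$ for $\la\ge0$. All hidden eigenvalues are then negative eigenvalues of \eqref{hc}, so $D\le m$.

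For the lower bound, let $m\ge1$, and take $\rho_0$ and the zeros $\la_1^*,\dots,\la_m^*<0$ from Lemma \ref{base}. Below, $\f$ and $\Delta$ refer to $\rho_0$. We add $m$ heavy masses near the controlled end. Let $\xi_i=\eta^{-i}$, with $\eta\in(0,1)$ to be chosen, and put
\[
s_i=l-h\xi_i,\qquad \mu^h_\tau=\rho_0\,dx+\sum_{i=1}^m\frac{6\sigma(l)\tau_i}{(h\xi_i)^3}\,\delta_{s_i}.
\]
Grouping the terms of \eqref{series} by their leftmost point, we get
\[
F(\la,\mu^h_\tau)=\f(l)+\sum_ic_i^h\,\f(s_i),\qquad
c_i^h=\frac{6\sigma(l)\la\tau_i}{(h\xi_i)^3}\Big(K_{\la\rho_0}(s_i,l)+\sum_{j<i}c_j^hK_{\la\rho_0}(s_i,s_j)\Big).
\]
By \eqref{diag}, $c_i^h$ converges locally uniformly in $(\la,\tau)$ to the polynomial $c_i$ defined by
\begin{equation}\label{ci}
c_i=\la\tau_i\Big(1+\sum_{j<i}(1-\eta^{i-j})^3c_j\Big).
\end{equation}
Set $\Pi=1+\sum c_i$ and $R=\sum\xi_ic_i$. Since $\f(s_i)=\f(l)-h\xi_i\f'(l)+O(h^2)$,
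\[
\f(l)\cdot F\longrightarrow G:=\Pi\,|\f(l)|^2,\qquad h^{-1}\det(\f(l),F)\longrightarrow H:=-R\,\Delta .
\]

The function $\Pi$ is also a polynomial in $\eta$, and equals $\prod_i(1+\la\tau_i)$ at $\eta=0$. There the system $\Pi(\la_j^*,\tau)=0$, $1\le j\le m$, has the positive solution $\tau_i=-1/\la_i^*$, with invertible diagonal Jacobian. By the implicit function theorem we can fix a small $\eta>0$ for which it has a positive solution $\tau^*$ with invertible Jacobian.

We check that $R(\la_j^*,\tau^*)\ne0$. Let $\psi(\xi)=\xi^3+\sum_ic_i(\xi-\xi_i)_+^3$. Then \eqref{ci} reads $c_i=\la\tau_i\xi_i^{-3}\psi(\xi_i)$, and $\psi''=6(\Pi\xi-R)$ for $\xi\ge\xi_m$. If $\Pi=R=0$, integration by parts gives
\[
0<\int_0^\infty(\psi'')^2d\xi=6\sum_ic_i\psi(\xi_i)=6\la\sum_i\tau_i\xi_i^{-3}\psi(\xi_i)^2,
\]
which is impossible for $\la<0$.

Each $\la_j^*$ is a simple zero of $\Delta$. So at $(\la_j^*,\tau^*)$ we have $\partial_\la H\ne0$ and $\partial_\tau H=0$, and Lemma \ref{smooth} applies.
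\end{proof}

Finally, a bound independent of the density need not exist.

\begin{Theo}\label{C}
Suppose that for some $0<a<b<l$,
\begin{equation}\label{arc}
K(a,b)=0,\qquad \partial_1K(a,b)\,\partial_2K(a,b)>0 .
\end{equation}
Then for every $N$ there is a $C^\infty$ density with $N$ positive hidden eigenvalues, so $D=\infty$. There is an example of \eqref{arc} with $\sigma=1$, $p=0$ and a smooth $q\le0$, in which $m=1$ and $\mathcal A$ has exactly one negative eigenvalue.
\end{Theo}

\begin{proof}
We place one short heavy segment at $a$ and another at $b$, and match their lengths to the slope of the zero set of $K$.

\smallskip\noindent\emph{Step 1: the masses.} Near $(a,b)$ that zero set is the graph of a strictly decreasing function. The function $K(\cdot,l)$ has finitely many zeros. The Wronskian of $f_1^0,f_2^0$ vanishes on no interval, since these solutions are independent. Moving along the graph, we may therefore assume that $K(b,l)\ne0$ and that the Wronskian is nonzero at $a$.

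Let $\gamma=\partial_1K(a,b)/\partial_2K(a,b)>0$. Let $r=1+\sum_{i\le N}\tau_ir_i$, where $\tau$ is near $\tau^*=0$ and the $r_i\in C^\infty[0,1]$ will be chosen later. Define $\mu_\tau^h=\mu^-+\mu^+$ by
\[
d\mu^-=\frac{\sigma(a)}{h^4}\,1_{(a,a+h)}\,dx,\qquad
d\mu^+=\frac{\sigma(b)}{(\gamma h)^4}\,r\Big(\frac{b-x}{\gamma h}\Big)1_{(b-\gamma h,b)}\,dx .
\]
Let $v_0,v_1$ be the combinations of $f_1^0,f_2^0$ with $(v_0,v_0')(a)=(1,0)$ and $(v_1,v_1')(a)=(0,1/h)$. Let $y_i$ solve $Ly=\la y\mu^h_\tau$ with the same data at $0$ as $v_i$. Then $(y_0(l),y_1(l))$ is the image of $F$ under an invertible matrix depending only on $h$.

\smallskip\noindent\emph{Step 2: the limit $h\to0$.} We have
\[
y_i(x)=v_i(x)+\la\int_0^xK(s,x)y_i(s)\,d\mu^h_\tau,\qquad
\phi(x)=K(x,l)+\la\int_x^lK(x,s)\phi(s)\,d\mu^h_\tau .
\]
Rescale these Volterra equations on the two segments and use \eqref{diag}. For $\la=k^4>0$ we obtain
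\[
y_i(a+h\xi)\to Y_i(\xi),\qquad \phi(b-\gamma h\eta)\to K(b,l)\Psi(\eta),
\]
uniformly for $\xi,\eta\in[0,1]$ and locally uniformly in $(\la,\tau)$. Here
\[
Y_0=\frac{\cosh k\xi+\cos k\xi}2,\qquad Y_1=\frac{\sinh k\xi+\sin k\xi}{2k},
\]
and $\Psi$ solves $\Psi''''=\la r\Psi$ with $\Psi(0)=1$ and $\Psi'(0)=\Psi''(0)=\Psi'''(0)=0$.

Between the segments, $y_i$ agrees with the static solution $\tilde y_i=v_i+\la\int K(s,\cdot)y_i(s)\,d\mu^-$. Integrating $[\tilde y_i,\phi]'$ from there to $l$ gives
\[
y_i(l)=\tilde y_i(l)+\la\int v_i\phi\,d\mu^++\la^2\iint K(s,x)\,y_i(s)\phi(x)\,d\mu^-(s)\,d\mu^+(x).
\]
The first two terms are $O(h^{-4})$. In the third, the choice of $\gamma$ gives
\[
K(a+h\xi,b-\gamma h\eta)=h\,\partial_1K(a,b)\,(\xi-\eta)+o(h).
\]
With $C_0=\sigma(a)\sigma(b)\gamma^{-3}K(b,l)\,\partial_1K(a,b)\ne0$, it follows that
\[
\frac{h^5y_i(l)}{C_0}\longrightarrow\la^2\int_0^1\!\!\int_0^1(\xi-\eta)Y_i(\xi)\Psi(\eta)r(\eta)\,d\xi\,d\eta
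=\big(Y_i'''\Psi''-Y_i''\Psi'''\big)(1).
\]
The equality uses $\la\int_0^1Y_i=Y_i'''(1)$ and $\la\int_0^1\xi Y_i=Y_i'''(1)-Y_i''(1)$, and the corresponding identities for $r\Psi$. Call the limit $G$ for $i=0$ and $H$ for $i=1$.

\smallskip\noindent\emph{Step 3: nondegeneracy.} At $\tau=0$ we have $\Psi=Y_0$, so
\[
G(\cdot,0)\equiv0,\qquad H(k^4,0)=\tfrac12k^4(1-\cos k\cosh k).
\]
The second function has infinitely many simple positive zeros. Choose $N$ of them, $\la_j^*=k_j^4$.

The derivative $\dot\Psi=\partial_{\tau_i}\Psi|_{\tau=0}$ has zero data at $0$ and solves $\dot\Psi''''-\la\dot\Psi=\la r_iY_0$. Multiply this equation by
\[
\Xi(\xi)=Y_0''(1)\,Y_0(\xi-1)+Y_0'''(1)\,Y_1(\xi-1)
\]
and integrate by parts. The result is
\[
\partial_{\tau_i}G(\la,0)=-\la\int_0^1r_i\,Y_0\,\Xi\,d\xi .
\]
The entire function $Y_0\Xi$ is asymptotic to a positive multiple of $e^{2k\xi}$ as $\xi\to+\infty$. The functions obtained for $k_1,\dots,k_N$ are therefore linearly independent on $[0,1]$. Take them as the $r_i$. Then the matrix in Lemma \ref{smooth}(a) is a Gram matrix times an invertible diagonal matrix, and that lemma applies.

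\smallskip\noindent\emph{Step 4: an example.} Take $l=6$, $\sigma=1$, $p=0$, and first $q=-P\delta_4$ with $P=128/27$. This means that $y''$ jumps by $-Py'(4)$ at $x=4$. For $a<4<b$,
\[
K(a,b)=\frac{(b-a)^3}6-\frac P4(4-a)^2(b-4)^2 .
\]
Hence $K(1,5)=0$, $\partial_1K(1,5)=-8/9$, $\partial_2K(1,5)=-40/3$ and $K(0,6)<0$.

Replace $\delta_4$ by a smooth nonnegative bump of integral one supported in $(4-\eps,4+\eps)$. As $\eps\to0$, the transfer matrix across the bump tends to the jump above. So $K$ converges in $C^1$ near $(1,5)$ and $(0,6)$. For small $\eps$, \eqref{arc} therefore holds at a nearby point, and $0$ is not hidden because $K(0,6)\ne0$. Since $D=\infty$, Theorem \ref{A} forces $m\ge1$.

On the hyperplane $y'(4)=0$ of $H^2\cap H^1_0$ we have $E(y)\ge(1-P\eps)\int|y''|^2$. Thus $E$ has index at most one on $H^2\cap H_0^1$, and hence exactly one both there and on $V$.
\end{proof}

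\section{Exact Controllability for the Linear Problem}

By \eqref{modes}, the control does not act on hidden modes. The moment method shows that there is no other obstruction.

\begin{Theo}\label{reach}
Let $\rho$ be a density and $T>0$. The states that \eqref{lin} can reach from rest at time $T$ with $u\in L^2(0,T)$ form the subspace
\[
\{(y,z)\in\mathcal X:\ y_n=z_n=0\text{ for every hidden }n\},
\]
of codimension $2d(\rho)$. Hence \eqref{lin} is exactly controllable in $\mathcal X$ in every time if $d(\rho)=0$. Otherwise it is not approximately controllable in any time.
\end{Theo}

\begin{proof}
Consider only the indices that are not hidden. Let $e_n$ solve $\ddot e_n+\la_ne_n=0$ with $e_n(0)=0$ and $\dot e_n(0)=1$. Then
\[
(y_n,\dot y_n)(T)=\Phi_n'(l)\int_0^Tu(T-t)\,(e_n,\dot e_n)(t)\,dt,\qquad |\Phi_n'(l)|\asymp\omega_n^{1/2}.
\]
It suffices to show that the functions $\omega_ne_n,\dot e_n$ form a Riesz sequence in $L^2(0,T)$.

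By Lemma \ref{asy} and Ingham's theorem, for some $n_0$ those with $n>n_0$ form one, both on $(0,T)$ and on $(0,T/2)$. The remaining ones are linearly independent, since their eigenvalues are distinct. We add them by a variant of Haraux's argument \cite{H}. Suppose that a combination $g$ of them equals $\sum_{n>n_0,\pm}c_n^\pm e^{\pm i\sqrt{\la_n}t}$ in $L^2(0,T)$. Take $\chi\in C_c^\infty(0,T/2)$ and $\psi=\prod_{j\le n_0}(\partial_t^2+\la_j)\chi$. Then $\int g(t+s)\psi(s)\,ds=0$ for $0<t<T/2$. The Riesz property on $(0,T/2)$ gives
\[
c_n^\pm\prod_{j\le n_0}(\la_j-\la_n)\int\chi(s)e^{\pm i\sqrt{\la_n}s}\,ds=0 .
\]
As $\chi$ is arbitrary, all $c_n^\pm$ vanish and $g=0$. So the whole family is a Riesz sequence.
\end{proof}

\begin{Cor}\label{crit}
System \eqref{lin} is exactly controllable for every density if and only if
\[
m=0,\qquad 0\text{ is not hidden},\qquad K(0,x)>0\ \text{ for }0<x<l .
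\]
Otherwise approximate controllability fails in every time for some $C^\infty$ density.

If $p=0$ and the first two conditions hold, then $D=0$ when $K(0,l)\ge0$, and $D=1$ when $K(0,l)<0$.
\end{Cor}

\begin{proof}
The first part follows from Theorems \ref{A}, \ref{B} and \ref{reach}.

For $p=0$, the function $v=(f_1^0)'$ solves $(\sigma v')'=qv$ with $v'(0)=0$. Suppose it has two zeros $a<b$ in $(0,l)$. Some nontrivial combination of $v1_{(0,a)}$ and $v1_{(a,b)}$ has mean zero. Its primitive lies in $V$, has zero energy and vanishes near $l$, which contradicts \eqref{null}. By Rolle's theorem, $f_1^0$ therefore has at most one zero in $(0,l]$, so $\Theta(0)<3\pi/2$. By \eqref{theta}, $Z\le1$, with equality exactly when $K(0,l)=f_2^0(l)<0$.
\end{proof}

When $q\ge0$ and $p=0$, the energy is positive definite. Moreover $v=\partial_2K(0,\cdot)$ is positive on $(0,l]$, because $(\sigma v')'=qv+1$ with zero data. So Corollary \ref{crit} contains the linear theorem of \cite{BB}. The next result gives explicit thresholds.

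\begin{Cor}\label{const}
Let $\sigma=1$.
\begin{enumerate}
\item[\rm(i)] If $p=0$ and $q\equiv-P<0$, then $D$ is the number of roots of $\tan z=z$ in $(0,l\sqrt P)$. In particular, $D=0$ if and only if $Pl^2\le z_1^2=20.19\ldots$, where $z_1$ is the first positive root.
\item[\rm(ii)] If $q=0$ and $p\equiv4\kappa^4$ with $\kappa>0$, then $D$ is the number of roots of $\tan z=\tanh z$ in $(0,\kappa l)$.
\item[\rm(iii)] Let $p=0$. If $q\ge-\pi^2/l^2$, then $D=0$. For every $P>\pi^2/l^2$ there are a smooth $q\ge-P$ and a smooth density for which $\mathcal A$ is positive definite and $d(\rho)=1$.
\end{enumerate}
\end{Cor}

\begin{proof}
(i) With $\kappa=\sqrt P$ we have $K(a,a+s)=\kappa^{-3}(\kappa s-\sin\kappa s)>0$ for $s>0$. So $D=m$ by Theorem \ref{B}. The index $m$ is the number of eigenvalues $\nu^2<P$ of $y''''=-\nu^2y''$ under the boundary conditions of \eqref{hc}. The solutions hinged at $0$ are $c_1x+c_2\sin\nu x$. Hence these eigenvalues are simple and are given by $\tan\nu l=\nu l$.

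(ii) Here $E$ is positive definite, so Theorem \ref{A} applies, and
\[
4\kappa^3K(0,x)=\cosh\kappa x\,\sin\kappa x-\sinh\kappa x\,\cos\kappa x .
\]

(iii) Let $g(s,\cdot)$ solve $g''=qg$ with data $(0,1)$ at $s$. Since $v=\partial_2K(a,\cdot)$ solves $v''-qv=1$ with zero data at $a$,
\begin{equation}\label{Kg}
K(a,b)=\iint_{a<s<x<b}g(s,x)\,ds\,dx .
\end{equation}
If $q\ge-\pi^2/l^2$, Sturm's comparison theorem gives $g(s,x)>0$ for $0<x-s<l$, so $K(a,b)>0$ for $a<b$. Also $m=0$, by comparison with (i), since $\pi<z_1$. Thus $D=0$.

Now let $P>\pi^2/l^2$, and fix $\kappa\le\sqrt P$ with $\pi<\kappa l<2\pi$. Consider first $q=-\kappa^2+Q(\delta_\eps+\delta_{l-\eps})$. For $y\in H^2\cap H^1_0$, the function $v=y'$ has mean zero, and
\[
E(y)=\int_0^l\big(|v'|^2-\kappa^2v^2\big)dx+Q\big(v(\eps)^2+v(l-\eps)^2\big).
\]
By Wirtinger's inequality, the integral is coercive on the mean-zero functions in $H^1_0$. By compactness, for $\eps=0$ and some $Q=Q_0$, the whole form is coercive on the mean-zero functions in $H^1$. This remains true for a small $\eps>0$, and then for all $Q\ge Q_0$. We take $\eps$ so small that also $\kappa(l-2\eps)>\pi$.

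By \eqref{Kg}, $K(0,l)$ is a quadratic polynomial in $Q$ with leading coefficient
\[
\kappa^{-5}(1-\cos\kappa\eps)^2\sin\kappa(l-2\eps)<0 .
\]
Fix $Q\ge Q_0$ with $K(0,l)<0$. Replacing the Dirac masses by narrow smooth nonnegative bumps preserves both this inequality and coercivity. Corollary \ref{crit} gives $D=1$, and Theorem \ref{A} provides a smooth density attaining it.
\end{proof}

\section{Controllability for the Nonlinear Problem}

The fixed point method of \cite{C,BB} produces controls whose size is proportional to that of the data. A result of this form holds for \eqref{nl} exactly when there is no hidden eigenvalue. Solutions are taken with $(y,y_t)\in C([0,T];\mathcal X)$.

\begin{Theo}
Let $\rho$ be a density and $T>0$. There are constants $\eps_0,c,C>0$ with the following properties for $0<\eps<\eps_0$.
\begin{enumerate}
\item[\rm(i)] If $d(\rho)=0$, any two states of norm at most $\eps$ in $\mathcal X$ are joined in time $T$ by a solution of \eqref{nl} with $\|u\|_{L^2}\le C\eps$.
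\item[\rm(ii)] If $n$ is hidden, any control that steers \eqref{nl} from $(\eps\Phi_n,0)$ to rest in time $T$ satisfies $\|u\|_{L^2}\ge c\sqrt\eps$.
\end{enumerate}
\end{Theo}

\begin{proof}
Since $H^1_0$ is an algebra, $\|(yz)_{xx}\|_{H^{-1}}\le C\|y\|_{H^1_0}\|z\|_{H^1_0}$.

(i) By Theorem \ref{reach}, the map from $u$ to the state reached from rest has a bounded linear right inverse. Given $z\in C([0,T];H_0^1)$, use it to join the two states by a solution $y$ of $\rho y_{tt}+Ly=-(z^2)_{xx}$. Proposition \ref{wp} gives, in the norm of $C([0,T];H^1_0)$,
\[
\|y\|+\|u\|_{L^2}\le C(\eps+\|z\|^2),\qquad \|y-\tilde y\|\le C(\|z\|+\|\tilde z\|)\|z-\tilde z\| .
\]
For small $\eps$, the map $z\mapsto y$ is a contraction of the ball of radius $2C\eps$.

(ii) We may assume $\|u\|_{L^2}\le\sqrt\eps$. The continuous function $M(t)=\sup_{[0,t]}\|(y,y_t)\|_{\mathcal X}$ satisfies $M(0)\le C\eps$ and $M\le C(\eps+\|u\|_{L^2}+M^2)$. For small $\eps$ it follows that $M(T)\le2C(\eps+\|u\|_{L^2})$. By \eqref{modes},
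\[
\ddot y_n+\la_ny_n=-\int_0^ly^2\Phi_n''\,dx,\qquad y_n(T)=\dot y_n(T)=0 .
\]
Solving backward gives $\eps=y_n(0)\le C'(\eps+\|u\|_{L^2})^2$, which proves the claim.
\end{proof}

Part (ii) leaves open whether the quadratic term can restore local controllability at this higher cost.

\begin{thebibliography}{99}
\bibitem{AB} K. Ammari and H. Bouzidi, Positive and negative exact boundary controllability results for the linear biharmonic Schr\"odinger equation, arXiv:2204.11963.
\bibitem{BB} J. Ben Amara and H. Bouzidi, Exact boundary controllability for the Boussinesq equation with variable coefficients, Evol. Equ. Control Theory 7 (2018), 403--415.
\bibitem{BS} J. L. Bona and R. L. Sachs, Global existence of smooth solutions and stability of solitary waves for a generalized Boussinesq equation, Comm. Math. Phys. 118 (1988), 15--29.
\bibitem{C} E. Cr\'epeau, Exact controllability of the Boussinesq equation on a bounded domain, Differential Integral Equations 16 (2003), 303--326.
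\bibitem{F} M. V. Fedoryuk, \emph{Asymptotic Analysis: Linear Ordinary Differential Equations}, Springer, 1993.
\bibitem{GK} F. R. Gantmacher and M. G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea, 2002.
\bibitem{H} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, J. Math. Pures Appl. 68 (1989), 457--465.
\bibitem{I} A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z. 41 (1936), 367--379.
\bibitem{Ku} R. Ch. Kulaev, On the oscillation property of Green's function of a fourth-order discontinuous boundary-value problem, Mat. Zametki 100 (2016), 375--387.
\bibitem{LN} W. Leighton and Z. Nehari, On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, Trans. Amer. Math. Soc. 89 (1958), 325--377.
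\bibitem{Li} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tomes 1 et 2, Masson, 1988.
\bibitem{V} A. A. Vladimirov, On the sign-regularity of positive fourth-order differential operators, arXiv:1601.05984.
\end{thebibliography}

\end{document}
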